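# Convergence of Some Metaheuristics to the Whole Pareto Set on Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the effort needed to find every Pareto optimal solution of a random problem on an arbitrary set of binary strings of length $l$. The objectives, fixed in number, are possibly correlated copies of a centered Gaussian process of constant variance $\sigma^2$, whose increments have variance at least the Hamming distance. With high probability, each Pareto optimal solution is nearly optimal for some weighted sum. It also has probability at least $l^{-O(\sigma)}$ in the stationary distribution of simulated annealing for that sum at a suitable temperature, and an example shows that this exponent is optimal up to a logarithmic factor. Suppose further that $\sigma^2=O(l)$ and that there are exponentially many feasible points. Then any algorithm that finds the single-objective optimum in $T$ expected steps can be combined with uniform mutation and an unbounded elite set so as to find the whole Pareto set with high probability. This takes $l^{O(\sqrt l)}T$ steps or, for any fixed $\varepsilon>0$, $l^{O(1)}(T+e^{\varepsilon l})$ steps.

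## 1 Introduction

The solution of a multiobjective optimization problem (MOP) is a set, the Pareto optimal set. Villalobos-Arias, Coello Coello and Hernández-Lerma [22] proved that simulated annealing (SA) converges to the minimizers of the sum of the objectives. They also proved that an evolutionary algorithm (EA) made of an arbitrary operation followed by uniform mutation converges if an elite set is kept. Convergence there means that the points eventually held are Pareto optimal. It does not mean that all Pareto optimal points are found, and bounds of convergence were left for future work.

This paper asks how much more it costs to find the whole Pareto set than to optimize one objective. The obstacle lies in the *unsupported* solutions, which minimize no weighted sum. In the worst case they can be far from optimal for every choice of weights. We show that this does not happen, with high probability, on a broad class of random problems that we call Gaussian landscapes (Definition 2). The class includes NK landscapes, maximum cut, and linear objectives over any feasible set, all with centered Gaussian data.

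Fix the number of objectives. For a landscape on strings of length $l$, with variance $O(l)$ and exponentially many feasible points, the following hold with high probability.

- Every Pareto optimal solution is within $O(\ln l)$ of the optimum of a weighted sum, although the objective values range over an interval of order $l$ (Theorem 1).
- At a suitable temperature, the stationary distribution of SA for that sum gives the solution probability at least $l^{-O(\sqrt l)}$ (Theorem 2).
- Any single-objective algorithm with expected optimization time $T$ yields an EA that finds the whole Pareto set in $l^{O(\sqrt l)}T$ steps. If $T$ is exponential in $l$, the extra factor can be made polynomial (Theorem 3 and Corollary 2). This EA must know the distribution of the landscape, and its elite set is unbounded.

Theorems 1 and 2 are proved in a form valid for all Gaussian landscapes. Within that class, the first is optimal up to a constant and the second up to a logarithm in the exponent (Theorem 4).

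Earlier guarantees depend on the structure of the problem. Runtime analyses of EAs cover, for example, the extreme supported points for matroids [8] and the whole front for spanning trees with few distinct weights [20]. For randomly perturbed linear objectives the Pareto set has polynomial expected size [13, 16], but the related algorithms rely on dynamic programming or on a pseudopolynomial method for the constrained problem (see [1]). The closest predecessors of Theorem 1 are the $O(\ln^2 l/l)$ integrality gaps of random binary programs [9, 3], which make branch-and-bound polynomial [6]. Those bounds are stronger than ours, but they concern linear functions on the full cube. Golovin and Zhang [10] transfer single-objective guarantees through nonlinear scalarizations, which changes the type of problem to be solved. That near-optimal samples of weighted sums reveal unsupported solutions has been observed experimentally [11, 19], in [11] on maximum cut with Gaussian weights. We know of no earlier result of this kind for arbitrary feasible sets.

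Section 2 describes the problems and Section 3 the algorithms. Section 4 collects the tools on Gaussian processes. The theorems and their proofs are in Section 5, and Section 6 lists open questions.

## 2 The Multiobjective Optimization Problem

Let $l\ge3$ and let $X\subseteq\{0,1\}^l$ have at least two points. We wish to minimize $F=(f_1,\dots,f_d):X\to\mathbb R^d$, where $d\ge2$. The Hamming distance is denoted by $H$, and the Euclidean norm by $|\cdot|$.

**Definition 1:** A point $x'$ *dominates* $x$ if $f_s(x')\le f_s(x)$ for all $s$ and $F(x')\ne F(x)$. The *Pareto optimal set* $\mathcal P^*$ consists of the points that are not dominated.

**Definition 2:** A *Gaussian landscape* is a centered Gaussian process $f$ on $X$ such that, for some $\sigma$ and all $x,x'\in X$,

$$\mathbb E f(x)^2=\sigma^2,\qquad \mathbb E\,(f(x)-f(x'))^2\ge H(x,x'). \tag{1}$$

It is *$B$-extensive* if $\sigma^2\le Bl$ and $|X|\ge e^{l/B}$.

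Note that (1) forces $\sigma\ge1/2$. In the following examples all random data are independent standard normal variables.

- *Linear objectives.* For any $X$, take $f(x)=\sum_i g_i(x_i-\frac12)$, so that $\sigma^2=l/4$. The shift by $\frac12$ does not affect dominance. If all feasible strings have $k$ ones, as tours and assignments do, we may omit the shift and get $\sigma^2=k$.
- *Maximum cut.* This is the linear case in which $X$ is the set of cuts of a graph with $l$ edges. It is extensive for connected graphs of bounded degree.
- *NK landscapes.* Here $X=\{0,1\}^l$ and $f(x)=\sum_i g_i(x_{V_i})$, where $g_i$ is a random table indexed by a set $V_i$ of bits containing $i$. This landscape is extensive, with $\sigma^2=l$.

Fix a positive definite $d\times d$ matrix $\Gamma$. Throughout, $F$ is the centered Gaussian process with

$$\mathbb E f_s(x)f_t(x')=\Gamma_{st}\,\mathbb E f(x)f(x').$$

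A *weight* is a vector $w\in\mathbb R^d_+$ with $w^{\top}\Gamma w=1$. With this normalization, $f_w:=\sum_s w_sf_s$ has the same law as $f$.

We represent the landscape as $f(x)=-\langle g,v_x\rangle$, with $g$ standard Gaussian in $\mathbb R^n$. By (1), $|v_x|=\sigma$ and $|v_x-v_{x'}|^2\ge H(x,x')$. For a $d\times n$ matrix $G$ with independent standard normal entries we then have

$$F(x)=-\Gamma^{1/2}Gv_x,\qquad f_w(x)=-\langle g_w,v_x\rangle,\qquad g_w:=G^{\top}\Gamma^{1/2}w. \tag{2}$$

The map $w\mapsto\Gamma^{1/2}w$ identifies the weights with the unit vectors of the cone $\mathcal C:=\Gamma^{1/2}\mathbb R^d_+$. Let $\Lambda$ be a maximal $1/(dl)$-separated set of these unit vectors, and put $W:=\Gamma^{-1/2}\Lambda$. Then $|W|=O(l^{d-1})$.

Fix $a\ge1$; our failure probabilities will be at most $l^{-a}$. Unless stated otherwise, $C$ denotes a constant that depends only on $a,d,\Gamma$ and may change from line to line. Let

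$$R:=\mathbb E\max_{x\in X}f(x)\le\sigma\sqrt{2\ln|X|}\le\sigma\sqrt{2l}, \tag{3}$$

$$K:=K_0\sqrt{\ln l},\qquad \eta:=\frac{K\sigma}{R},\qquad \tau:=\eta^2R=\frac{K^2\sigma^2}{R},\qquad \Delta:=D_0\tau. \tag{4}$$

The constants $K_0$ and $D_0\ge2$ depend only on $a,d,\Gamma$ and are fixed in the proof of Theorem 1.

## 3 Algorithms

### 3.1 The Simulated Annealing Algorithm

Given a weight $w$ and a temperature $c>0$, a move from $x$ to $x'$ is proposed according to a symmetric irreducible stochastic matrix. As in Ulungu et al. [21], it is accepted with probability $\min\{1,e^{(f_w(x)-f_w(x'))/c}\}$. The stationary distribution is

$$q^w_x(c)=\frac{e^{-f_w(x)/c}}{\sum_{x'\in X}e^{-f_w(x')/c}}. \tag{5}$$

Serafini's product rule [18], applied to the objectives $w_sf_s$, has the same stationary distribution [22, Theorem 1]. Our results hold for both rules.

### 3.2 A General Evolutionary Algorithm

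As in [22], we apply an arbitrary operation and then uniform mutation. The operation is built from a randomized single-objective algorithm $\mathcal A$. Given $u\in\mathbb R^n$, this algorithm tries to minimize $x\mapsto-\langle u,v_x\rangle$ and returns a point $\mathcal A(u)\in X$.

Choose a radius $r<l/2$. Put $r_j:=4\sigma^22^{-j}$, $\gamma_j:=16\Delta/r_j$ and $\kappa:=\sqrt{1+\eta^2}$. Let $J$ be the least $j\ge0$ with $r_j\le r$. One *run* with weight $w$ is as follows.

1. Take any $x_0\in X$.
2. For $j=1,\dots,J$, draw a new standard Gaussian vector $\xi$ and set
$$x_j:=\mathcal A\big((g_w+\eta\xi+\gamma_jv_{x_{j-1}})/\kappa\big). \tag{6}$$
3. Produce $\lceil(el/r)^r\rceil$ independent mutants of $x_J$, flipping each bit with probability $p_m=r/l$. Offer the feasible ones to the elite set.

Up to the factor $1/\kappa$, the function minimized in (6) is

$$f_w(x)+\eta f'(x)-\gamma_j\operatorname{Cov}(f(x),f(x_{j-1})),$$

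where $f'$ is an independent copy of $f$. It consists of the weighted sum, some noise, and a growing attraction towards the parent. Perturbing the data before reoptimizing is the idea of the noising method [5].

### 3.3 Using Elitism

The *elite set* consists of the nondominated points among those offered to it so far. For SA, every visited point is offered. Unlike in [22], its size is not limited, since it has to hold all of $\mathcal P^*$. Because $X$ is finite, the elite set equals $\mathcal P^*$ as soon as every point of $\mathcal P^*$ has been offered. We count steps of the search algorithms and mutations, and not the work of updating this set.

## 4 Gaussian Process Theory

Below, $g$ and $\xi$ are independent standard Gaussian vectors in $\mathbb R^n$. For $u\in\mathbb R^n$ and $t\ge0$ let

$$h(u):=\max_{x\in X}\langle u,v_x\rangle,\qquad Y_t(u):=\{x\in X:\langle u,v_x\rangle\ge h(u)-t\}.$$

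Let $o(u)$ be the maximizer, with ties broken in a fixed order. The function $h$ is $\sigma$-Lipschitz and $\mathbb Eh(g)=R$. The *width* of a nonempty set $Y\subseteq X$ is

$$\omega(Y):=\mathbb E\max_{x\in Y}\langle\xi,v_x\rangle.$$

**Lemma 1:** (a) If $\Psi$ is $\ell$-Lipschitz, then $\mathbb Ee^{t(\Psi(g)-\mathbb E\Psi(g))}\le e^{t^2\ell^2/2}$ for all real $t$. Hence a deviation from the mean of $s\ell$ or more in a given direction has probability at most $e^{-s^2/2}$.

(b) (Sudakov) If $|v_x-v_{x'}|^2\ge r$ for all distinct $x,x'\in Y$, then $\ln|Y|\le C_0\,\omega(Y)^2/r$, where $C_0$ is an absolute constant.

*Proof.* See [4, Theorems 5.5 and 13.4]. ■

The next result is Neeman's multivariate form of Borell's noise stability theorem [2].

**Lemma 2:** Let $(\rho_{ij})$ be a positive semidefinite matrix with unit diagonal and nonnegative entries. Let $U_1,\dots,U_k$ be jointly Gaussian centered vectors in $\mathbb R^m$ with $\mathbb EU_iU_j^{\top}=\rho_{ij}I_m$. Let $Z_1,\dots,Z_k$ be jointly Gaussian centered variables with $\mathbb EZ_iZ_j=\rho_{ij}$. If Borel sets $D_i$ and numbers $z_i$ satisfy $\mathbb P(U_i\in D_i)=\mathbb P(Z_i\le z_i)$, then

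$$\mathbb P(U_i\in D_i\ \ \forall i)\le\mathbb P(Z_i\le z_i\ \ \forall i).$$

*Proof.* This is the main theorem of [14]. ■

**Lemma 3:** (a) There is an absolute constant $C_1$ such that $\ln|Y|\le C_1\,\omega(Y)\sqrt{\ln l}$ for every nonempty $Y\subseteq X$.

(b) A $B$-extensive landscape satisfies $R\ge b\sigma^2$, where $b>0$ depends only on $B$.

*Proof.* Take a maximal subset of $Y$ whose Hamming distances exceed $r$. The Hamming balls of radius $r$ around its points cover $Y$. If $V(r)$ is the size of such a ball, Lemma 1(b) gives

$$\ln|Y|\le C_0\,\omega(Y)^2/r+\ln V(r).$$

For (a) we may assume $|Y|\ge2$. Use $V(r)\le(l+1)^r$ and $r=\omega(Y)/\sqrt{\ln l}$. For (b), use $V(r)\le(el/r)^r$ with $Y=X$ and $r=\delta l$, where $0<\delta<1$ and $\delta\ln(e/\delta)\le1/(2B)$. This gives $R^2\ge\delta l^2/(2BC_0)$, and $l\ge\sigma^2/B$. ■

## 5 Main Results

### 5.1 Weighted Sums and the Pareto Optimal Set

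A minimizer of a positive weighted sum is Pareto optimal. Our first theorem is an approximate converse.

**Theorem 1:** For every Gaussian landscape, the following holds with probability at least $1-l^{-a}$. For each $x\in\mathcal P^*$ there is $w\in W$ such that

$$f_w(x)-\min_X f_w\ \le\ \Delta\ \le\ C\,\frac{\sigma^2\ln l}{R}. \tag{7}$$

For extensive landscapes, Lemma 3(b) shows that the bound is $O(\ln l)$.

The proof uses two lemmas. The first estimates the width of the nearly optimal sets. Such sets were studied by Ding, Eldan and Zhai [7], whose Lemma 2.3 is a version of part (a). The rotation argument is that of Maurey and Pisier [15].

**Lemma 4:** Let $L>0$ and $K\ge\max\{80,30\sqrt L\}$. Put $Q_s(g):=\mathbb E_\xi h(g+s\xi)-h(g)$. With probability at least $1-8e^{-L}$ over $g$:

(a) $Q_\eta(g)\le2\tau$, and $\omega(Y_t(g))\le(t+2\tau)/\eta$ for all $t\ge0$;

(b) if $\eta\le1/2$, then $\omega(Y_{4\tau}(g))\ge K\sigma/4$.

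*Proof.* The second claim of (a) follows from the first, because

$$h(g+\eta\xi)\ge h(g)-t+\eta\max_{x\in Y_t(g)}\langle\xi,v_x\rangle .$$

If $\eta>1/2$, subadditivity of $h$ gives $Q_\eta\le\eta R\le2\tau$, and we are done. So assume $\eta\le1/2$.

Let $0<s\le1$, $\phi=\arctan s$ and $g(\theta)=g\cos\theta+\xi\sin\theta$. Then

$$h(g(\phi))-h(g)=\int_0^\phi\langle v_{o(g(\theta))},g'(\theta)\rangle\,d\theta .$$

For each $\theta$, the derivative $g'(\theta)$ is standard Gaussian and independent of $g(\theta)$. The integrand is therefore $N(0,\sigma^2)$. Applying Jensen's inequality twice, we see that $D:=\mathbb E_\xi h(g(\phi))-h(g)$ satisfies $\mathbb Ee^{tD}\le e^{t^2s^2\sigma^2/2}$ for all $t$. Thus, with probability at least $1-4e^{-L}$, we have both $|D|\le s\sigma\sqrt{2L}$ and $|h(g)-R|\le\sigma\sqrt{2L}$. Since $Q_s=\sqrt{1+s^2}\,D+(\sqrt{1+s^2}-1)h(g)$, this gives

$$\big|Q_s-(\sqrt{1+s^2}-1)R\big|\le3s\sigma\sqrt L .$$

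Now $0.4s^2\le\sqrt{1+s^2}-1\le0.5s^2$, and $3\eta\sigma\sqrt L=3\tau\sqrt L/K\le0.1\tau$. Taking $s=\eta$ and $s=2\eta$ we get, with probability at least $1-8e^{-L}$,

$$0.3\tau\le Q_\eta\le0.6\tau,\qquad Q_{2\eta}\le2.2\tau. \tag{8}$$

This proves (a).

For (b), fix $g$ satisfying (8) and let $o=o(g+\eta\xi)$. We have

$$h(g+2\eta\xi)\ge\langle g+2\eta\xi,v_o\rangle=2h(g+\eta\xi)-\langle g,v_o\rangle,$$

and so $\mathbb E_\xi[h(g)-\langle g,v_o\rangle]\le Q_{2\eta}-2Q_\eta\le1.6\tau$. By Markov's inequality, $o$ lies in $Y:=Y_{4\tau}(g)$ with probability at least $0.6$. By Lemma 1(a), each of the inequalities

$$h(g+\eta\xi)-h(g)\ge0.3\tau-2\eta\sigma,\qquad \max_{x\in Y}\langle\xi,v_x\rangle\le\omega(Y)+2\sigma$$

fails with probability at most $e^{-2}$. Hence some $\xi$ has all three properties. For it,

$$\eta(\omega(Y)+2\sigma)\ge\eta\langle\xi,v_o\rangle\ge h(g+\eta\xi)-h(g)\ge0.3\tau-2\eta\sigma .$$

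As $\tau/\eta=K\sigma$, we conclude that $\omega(Y)\ge(0.3K-4)\sigma\ge K\sigma/4$. ■

The second lemma says that a Gaussian image of a wide set comes very close to the origin. No convex hull is taken.

**Lemma 5:** Let $G'$ be an $m\times n$ standard Gaussian matrix, let $Y\subseteq X$ be nonempty, and let $\delta>0$. Let $p$ be the standard Gaussian measure of the centered ball of radius $\delta/(3\sigma)$ in $\mathbb R^m$. Then

$$\mathbb P\big(|G'v_x|>\delta\ \ \forall x\in Y\big)\le\frac1p\exp\left\{-\frac12\left[\left(\frac{\omega(Y)}{\sqrt2\,\sigma}-\sqrt{2\ln(1/p)}\right)^{+}\right]^2\right\}.$$

*Proof.* Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^m$. Put

$$U_x:=\frac{G'v_x+\sigma\zeta}{\sqrt2\,\sigma},\qquad Z_x:=\frac{\langle\xi,v_x\rangle+\sigma\zeta_1}{\sqrt2\,\sigma}.$$

These satisfy the hypotheses of Lemma 2, with $\rho_{xx'}=(\langle v_x,v_{x'}\rangle+\sigma^2)/(2\sigma^2)\ge0$.

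If $|G'v_x|>\delta$ and $|\zeta|\le\delta/(3\sigma)$, then $|U_x|>\delta/(3\sigma)$. Define $z$ by $\mathbb P(Z_x>z)=p$, so that $z\le\sqrt{2\ln(1/p)}$. By independence and Lemma 2,

$$p\,\mathbb P\big(|G'v_x|>\delta\ \forall x\in Y\big)\le\mathbb P\Big(|U_x|>\frac{\delta}{3\sigma}\ \forall x\in Y\Big)\le\mathbb P\Big(\max_{x\in Y}Z_x\le z\Big).$$

The last maximum is a 1-Lipschitz function of $(\xi,\zeta_1)$ with mean $\omega(Y)/(\sqrt2\sigma)$. Lemma 1(a) finishes the proof. ■

**Proof of Theorem 1.** For $z\in\mathbb R^d$ put $S(z):=\max_x\langle z,Gv_x\rangle$, and let $M:=\max_x|Gv_x|$. By (2), the left side of (7) equals $S(\lambda)-\langle\lambda,Gv_x\rangle$ with $\lambda=\Gamma^{1/2}w$.

The dual cone of $\mathcal C$ is $\mathcal C^*=\Gamma^{-1/2}\mathbb R^d_+$. If $Gv_{x'}-Gv_x$ lies in the interior of $\mathcal C^*$, then $x'$ dominates $x$. Fix $u_0$ such that the closed unit ball around $u_0$ lies in $\mathcal C^*$, and set $D_0:=7|u_0|+12d$.

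*Step 1: the good event.* Take $L=L_0\ln l$, with $L_0$ so large that $(10|W|+2d)e^{-L}\le l^{-a}/3$. We require $K_0\ge\max\{80,30\sqrt{L_0},2C_1\}$. By (3) and (4),

$$\tau\ge K^2R/(2l),\qquad \tau\ge K^2\sigma/l. \tag{9}$$

Let $\mathcal E$ be the event that:

- (E1) $M\le d(R+K\sigma)$;
- (E2) for each $w\in W$, the conclusions of Lemma 4 hold for $g_w$, and $h(g_w)\ge R-K\sigma/2$;
- (E3) if $\eta\le1/2$, then for each $\lambda\in\Lambda$ some $x'\in X$ satisfies $|Gv_{x'}-S(\lambda)\lambda|\le5\tau$.

By Lemma 1(a), applied to the rows of $G$ and their negatives, (E1) fails with probability at most $2de^{-L}$. Condition (E2) fails with probability at most $9|W|e^{-L}$.

For (E3), fix $\lambda=\Gamma^{1/2}w\in\Lambda$ and condition on a value of $g_w=G^\top\lambda$ for which Lemma 4(b) holds. The projection $G'$ of $G$ onto $\lambda^\perp$ is an independent $(d-1)\times n$ standard Gaussian matrix. Apply Lemma 5 with $Y=Y_{4\tau}(g_w)$ and $\delta=\tau$. By (9) the ball has radius at least $1/l$, so $\ln(1/p)\le C_d\ln l$ with $C_d$ depending only on $d$. Since $\omega(Y)\ge K\sigma/4$, the bound of Lemma 5 is at most $e^{-L}$ when $K_0$ is large enough, and we now fix $K_0$ accordingly. A point $x'\in Y$ with $|G'v_{x'}|\le\tau$ satisfies (E3). Altogether,

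$$\mathbb P(\mathcal E)\ge1-l^{-a}/3. \tag{10}$$

From now on assume $\mathcal E$. If $\eta>1/2$, then $R\le4\tau$ and $K\sigma\le2\tau$. In that case the left side of (7) is at most $2M\le12d\tau\le\Delta$ for all $x$ and $w$. So assume $\eta\le1/2$.

*Step 2: all directions.* Let $\lambda\in\mathcal C$ be a unit vector, and let $\lambda'\in\Lambda$ be within $1/(dl)$ of it. The function $S$ is $M$-Lipschitz. By (E1), (9) and $K\sigma\le R/2$, we have $M/(dl)\le\min\{\tau,R/2\}$. Hence (E2) and (E3) give

$$S(\lambda)\ge R/4,\qquad\text{and}\qquad |Gv_{x'}-S(\lambda)\lambda|\le7\tau\ \text{ for some }x'\in X. \tag{11}$$

*Step 3: choosing the weight.* Let $x\in\mathcal P^*$ and $y=Gv_x$. For $s\ge0$ let $z_s$ be the Euclidean projection of $y+su_0$ onto $\mathcal C$. It is continuous in $s$ and satisfies

$$z_s-(y+su_0)\in\mathcal C^*,\qquad \langle z_s,y+su_0\rangle=|z_s|^2. \tag{12}$$

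Consider $\psi(s):=|z_s|^2-S(z_s)$. We have $\psi(0)\le0$, because $S(z_0)\ge\langle z_0,y\rangle=|z_0|^2$. For any unit vector $\lambda_0\in\mathcal C$ we have $\langle\lambda_0,u_0\rangle\ge1$, and (12) gives $|z_s|\ge\langle\lambda_0,y+su_0\rangle\to\infty$. So $\psi(s)>0$ for large $s$.

Let $s$ be the largest zero of $\psi$. For $s'>s$, (11) gives $|z_{s'}|>R/4$, so $z_s\ne0$ by continuity. Put $\lambda:=z_s/|z_s|$. Then $\psi(s)=0$ says that $z_s=S(\lambda)\lambda$.

Take $x'$ as in (11) and write

$$Gv_{x'}-y=\big[z_s-(y+su_0)\big]+\big[su_0+(Gv_{x'}-z_s)\big].$$

The first bracket is in $\mathcal C^*$. If $s>7\tau$, the second is in the interior of $\mathcal C^*$, and then $x'$ dominates $x$. Therefore $s\le7\tau$. By (12),

$$S(\lambda)-\langle\lambda,y\rangle=s\langle\lambda,u_0\rangle\le7|u_0|\tau .$$

Replacing $\lambda$ by $\lambda'\in\Lambda$ changes the left side by at most $2\tau$. This proves (7). ■

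### 5.2 Convergence of Simulated Annealing

As $c\searrow0$, the distribution (5) concentrates on the minimizer of $f_w$, so the unsupported solutions disappear in the limit. They can be collected at an intermediate temperature.

**Theorem 2:** For every Gaussian landscape, the following holds with probability at least $1-l^{-a}$. For each $x\in\mathcal P^*$ there is $w\in W$ such that:

(a) $q^w_x(c)\ge e^{-\Delta/c}\max_{x'}q^w_{x'}(c)$ for all $c>0$;

(b) $q^w_x(c)\ge l^{-C\sigma}$ for all $c\in[\sigma/(2R),\,\sigma/R]$;

(c) at most $l^{C\sigma}$ points $x'$ satisfy $f_w(x')\le f_w(x)$.

For an extensive landscape at a constant temperature, (a) says that each Pareto optimal point is as likely as the optimum of $f_w$, up to a polynomial factor.

**Corollary 1:** (a) Fix $c$ as in Theorem 2(b). Let $k_0$, which may depend on $F$, be such that for each $w\in W$ the SA chain goes from any $x$ to any $x'$ in $k_0$ steps with probability at least $q^w_{x'}(c)/2$. After $l^{C\sigma}k_0$ steps for each $w\in W$, the elite set equals $\mathcal P^*$ with probability at least $1-l^{-a}$.

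(b) Suppose an exact solver can minimize a weighted sum over $X$ with some bits fixed. Then $l^{C\sigma}$ calls to it determine $\mathcal P^*$ with probability at least $1-l^{-a}$.

**Proof of Theorem 2.** Assume $\mathcal E$ and take $w$ as in (7). Part (a) is immediate from (5).

Put $\beta_0:=R/\sigma$. By Lemmas 3(a) and 4(a), and since $K_0\ge2C_1$,

$$\ln|Y_t(g_w)|\le\frac{C_1}{K_0}\,\beta_0(t+2\tau)\le\frac{\beta_0t}{2}+\beta_0\tau\qquad\forall t\ge0. \tag{13}$$

Also $\beta_0\tau=K_0^2\sigma\ln l$. Taking $t=\Delta$ proves (c).

For (b), let $\beta=1/c\in[\beta_0,2\beta_0]$. By (13),

$$\sum_{x'}e^{-\beta(f_w(x')-\min f_w)}=\int_0^\infty\beta e^{-\beta t}\,|Y_t(g_w)|\,dt\le2e^{\beta_0\tau}.$$

Hence $q^w_x(c)\ge\frac12e^{-2\beta_0\Delta-\beta_0\tau}\ge l^{-C\sigma}$. ■

**Proof of Corollary 1.** Assume $\mathcal E$, and recall that $\sigma\ge1/2$, so polynomial factors can be absorbed in $l^{C\sigma}$.

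(a) With the weight of Theorem 2, each block of $k_0$ steps ends at a given $x\in\mathcal P^*$ with conditional probability at least $l^{-C\sigma}/2$. After enlarging $C$, the point is missed with probability at most $2^{-l}l^{-a}/3$. A union bound and (10) conclude.

(b) Lawler's procedure [12] lists the $k$ best points with $O(kl)$ calls. Apply it to each $w\in W$, with $k$ given by Theorem 2(c), and discard the dominated points. ■

### 5.3 Convergence of the General Evolutionary Algorithm

Corollary 1 needs either equilibrium at a low temperature or an exact solver. The next theorem needs only an algorithm that usually succeeds on the random single-objective problem.

**Theorem 3:** Consider a Gaussian landscape with $R\ge b\sigma^2$, and let $\ln l\le r<l/2$. There is a constant $C$, depending only on $a,b,d,\Gamma$, such that the following holds with

$$N:=\big\lceil l^{\,C(1+\sigma^2/r)}\big\rceil .$$

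Suppose that $\mathcal A$ returns the minimizer of $f$ with probability at least $1-1/N$, over $f$ and its own random choices. Then, after $N$ independent runs of the algorithm of Section 3.2 for each $w\in W$, the elite set equals $\mathcal P^*$ with probability at least $1-l^{-a}$.

**Corollary 2:** Consider a $B$-extensive landscape. Suppose that some algorithm first evaluates the minimizer of $f$ after $T\ge1$ steps in expectation, the expectation being also over $f$. For all large $l$, the whole of $\mathcal P^*$ can be found with probability at least $1-l^{-a}$:

(a) in $l^{C\sqrt l}\,T$ steps;

(b) for any fixed $\varepsilon>0$, in $l^{C}(T+e^{\varepsilon l})$ steps.

Here $C$ depends also on $B$ and, in (b), on $\varepsilon$.

The instances in (6) do not have the law of $f$, so $\mathcal A$ might fail on exactly those that matter. The next lemma rules this out.

**Lemma 6:** Let $\chi:\mathbb R^n\to[0,1]$ be measurable, let $\gamma>0$, and let $x(g)\in Y_\Delta(g)$ be a measurable choice. Then

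$$\mathbb E\,\chi\Big(\frac{g+\eta\xi+\gamma v_{x(g)}}{\kappa}\Big)\le\exp\Big(\frac{\gamma\Delta}{\eta^2}+\gamma R+\gamma^2\sigma^2\Big)\sqrt{\mathbb E\chi(g)} .$$

*Proof.* Let $\varphi_s$ be the density of $N(0,s^2I_n)$. Fix $z\in\mathbb R^n$ and put $o=o(z)$. For $x\in Y_\Delta(g)$, using $|v_x|=|v_o|$,

$$|z-g-\gamma v_o|^2-|z-g-\gamma v_x|^2=2\gamma\big(\langle z,v_x-v_o\rangle+\langle g,v_o-v_x\rangle\big)\le2\gamma\Delta .$$

The density of $g+\eta\xi+\gamma v_{x(g)}$ at $z$ is therefore

$$\begin{aligned}
\mathbb E\,\varphi_\eta(z-g-\gamma v_{x(g)})&\le e^{\gamma\Delta/\eta^2}\,\mathbb E\,\varphi_\eta(z-g-\gamma v_o)\\
&=e^{\gamma\Delta/\eta^2}\varphi_\kappa(z-\gamma v_o)\ \le\ e^{\gamma\Delta/\eta^2}e^{\gamma h(z)/\kappa^2}\varphi_\kappa(z).
\end{aligned}$$

So the expectation in the lemma is at most $e^{\gamma\Delta/\eta^2}\,\mathbb E[\chi(g)e^{\gamma h(g)/\kappa}]$. Now apply the Cauchy–Schwarz inequality and Lemma 1(a), using $\chi^2\le\chi$ and $\kappa\ge1$. ■

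**Proof of Theorem 3.** Constants may now depend on $b$. For $1\le j\le J$ we have $r_j>r/2$. Consequently $\gamma_j\le32\Delta/r$, $\sum_{j=1}^J1/r_j\le4/r$ and $2^J\le1+8\sigma^2/r$. From (4) we also have

$$\tau R=\tau^2/\eta^2=K^2\sigma^2,\qquad \tau\le K^2/b. \tag{14}$$

*Step 1: the solver works on the relevant instances.* Let $\chi(u)$ be the probability that $\mathcal A(u)\ne o(u)$, so that $\mathbb E\chi(g)\le1/N$. By (14) and $r\ge\ln l$, the exponential factor in Lemma 6 for $\gamma=\gamma_j$ is at most $l^{C_2\sigma^2/r}$, with $C_2$ independent of $N$.

Apply the lemma with $x(g)$ a point of $Y_\Delta(g)$ that maximizes the expectation over $\xi$. By Markov's inequality,

$$\mathbb E_\xi\,\chi\big((g_w+\eta\xi+\gamma_jv_x)/\kappa\big)\le\tfrac14\qquad\forall w\in W,\ 1\le j\le J,\ x\in Y_\Delta(g_w), \tag{15}$$

except with probability $4|W|J\,l^{C_2\sigma^2/r}N^{-1/2}$. This is at most $l^{-a}/3$ when $C$ is large.

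Fix $G$ for which $\mathcal E$ and (15) hold. Fix $x^*\in\mathcal P^*$ and $w\in W$ with $x^*\in Y_\Delta(g_w)$, and write $v_*=v_{x^*}$. Say that stage $j$ *succeeds* if $|v_{x_j}-v_*|^2\le r_j$. Stage $0$ always succeeds.

*Step 2: the parent is $x^*$.* Suppose that $x_{j-1}=x^*$, and let $o=o(g_w+\eta\xi+\gamma_jv_*)$. Since $o$ is a maximizer and $|v_o|=|v_*|$,

$$\begin{aligned}
\frac{\gamma_j}{2}|v_o-v_*|^2=\gamma_j\langle v_*,v_*-v_o\rangle&\le\langle g_w+\eta\xi,v_o-v_*\rangle\\
&\le h(g_w+\eta\xi)-h(g_w)+\Delta-\eta\langle\xi,v_*\rangle .
\end{aligned}$$

By Lemma 4(a), the last expression has mean at most $2\tau+\Delta\le2\Delta$. Thus $\mathbb E_\xi|v_o-v_*|^2\le4\Delta/\gamma_j=r_j/4$. By Markov's inequality and (15), stage $j$ succeeds with probability at least $1/2$.

*Step 3: the parent is near $x^*$.* Let $\mu_x$ be the law of $g_w+\eta\xi+\gamma_jv_x$. Then

$$\int\Big(\frac{d\mu_{x^*}}{d\mu_x}\Big)^2d\mu_x=\exp\big(\gamma_j^2|v_x-v_*|^2/\eta^2\big).$$

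If stage $j-1$ has succeeded, then $|v_{x_{j-1}}-v_*|^2\le2r_j$. By Step 2, the Cauchy–Schwarz inequality and (14), stage $j$ then succeeds with conditional probability at least

$$\tfrac14\exp\big(-2\gamma_j^2r_j/\eta^2\big)=\tfrac14\exp\big(-512D_0^2K^2\sigma^2/r_j\big).$$

Multiplying over $j$, all stages succeed with probability at least $l^{-C_3(1+\sigma^2/r)}$, with $C_3$ independent of $N$.

*Step 4: mutation.* If stage $J$ succeeds, then $H(x_J,x^*)\le r$ by (1). As $p_m<1/2$, each mutant equals $x^*$ with probability at least

$$p_m^{\,r}(1-p_m)^{l-r}\ge(r/(el))^r.$$

So one run offers $x^*$ to the elite set with probability at least $(1-e^{-1})\,l^{-C_3(1+\sigma^2/r)}$. For large $C$, all $N$ runs miss $x^*$ with probability at most $2^{-l}l^{-a}/3$. A union bound over $\mathcal P^*$, together with (10) and Step 1, completes the proof. ■

**Proof of Corollary 2.** By Lemma 3(b), Theorem 3 applies. Let $\mathcal A$ run the given algorithm for $\lceil NT\rceil$ steps and return the best point evaluated. By Markov's inequality it fails with probability at most $1/N$. The total number of steps and mutations is at most

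$$|W|\,N\big(J\lceil NT\rceil+\lceil(el/r)^r\rceil\big)\le l^{Cl/r}\big(T+(el/r)^r\big).$$

For (a), take $r=\sqrt l$. For (b), take $r=\delta l$ with $0<\delta<1/2$ and $\delta\ln(e/\delta)\le\varepsilon$. ■

### 5.4 Lower Bounds

Part (a) of the next theorem concerns an extensive landscape and matches Theorem 1. Part (b) concerns a landscape with $\sigma=\sqrt l/2$ and matches Theorem 2(b) and (c) up to a factor $\ln l$ in the exponent.

**Theorem 4:** Let $d=2$ and $\Gamma=I$. There is $\alpha>0$ such that, for all large $l$, each of the following holds with probability at least $\alpha$.

(a) For the landscape with independent $N(0,l)$ values on $\{0,1\}^l$, some $x\in\mathcal P^*$ has $f_w(x)-\min f_w\ge\alpha\ln l$ for every weight $w$.

(b) For the linear landscape on a certain fixed set $X$, some $x\in\mathcal P^*$ has $q^w_x(c)\le e^{-\alpha\sqrt l}$ for every weight $w$ and every $c>0$. Moreover, for every $w$, at least $e^{\alpha\sqrt l}$ points have a smaller value of $f_w$ than $x$.

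**Proof of Theorem 4.** (a) The $2^l$ points $-F(x)/\sqrt l$ are independent standard Gaussian vectors in the plane. Let $\bar\Phi$ be the standard normal tail function. Define $u$ by $\bar\Phi(u)^2=2^{-l}$, so that $u$ has order $\sqrt l$.

With probability at least $1/e$, exactly one of the points lies in $[u,\infty)^2$, and the corresponding string $x$ is Pareto optimal. Since $\bar\Phi(u+1/u)\le\bar\Phi(u)/e$, that point has norm at most $\sqrt2(u+1/u)$ with conditional probability at least $(1-1/e)^2$.

Put $t:=\sqrt2u+\ln u/(2\sqrt2u)$. As $\bar\Phi(s)$ has order $e^{-s^2/2}/s$, the number $2^l\bar\Phi(t)$ has order $\sqrt u$. Take $l^2$ equally spaced directions. With probability tending to 1, in each of them some point has projection at least $t$, and all points have norm at most $2\sqrt l$. The largest projection is then at least $t-O(l^{-3/2})$ in every direction. Hence, for every $w$,

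$$f_w(x)-\min f_w\ge\sqrt l\,\big(t-\sqrt2(u+1/u)-O(l^{-3/2})\big),$$

which has order $\ln l$.

(b) Let $k=\lfloor\sqrt l/2\rfloor$, and let $X$ consist of the strings whose first $l-k$ bits are equal. Up to a term independent of $x$,

$$F(x)=x_1Z+\sum_{i>l-k}x_iU_i,$$

where $Z\sim N(0,(l-k)I_2)$ and the $U_i\sim N(0,I_2)$ are independent. Let $I$ be the set of $i>l-k$ with $U_{i1}\in[-\frac14,0)$ and $U_{i2}\ge1$. Each index belongs to $I$ with probability greater than $0.015$. By the law of large numbers, the following hold together with probability bounded away from zero:

$$Z_1\in[\sqrt l,2\sqrt l],\qquad -Z_2\in[\sqrt l,2\sqrt l],\qquad \sum_i|U_{i2}|<\sqrt l,\qquad |I|\ge k/100 .$$

Let $x$ have $x_1=1$ and, for $i>l-k$, $x_i=1$ exactly when $U_{i1}<0$. Every string with first bit $0$ has a larger $f_2$, and every other string with first bit $1$ has a larger $f_1$. Thus $x\in\mathcal P^*$.

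Put $\theta=w/c$. Under (5), the first bit and the last $k$ bits are independent.

Suppose $\theta_1<4\theta_2$. Then $\langle\theta,U_i\rangle>0$ for $i\in I$, so $q^w_x(c)\le2^{-|I|}$. Switching off any nonempty subset of $I$ improves $f_w$.

Suppose $\theta_1\ge4\theta_2$. Then $\langle\theta,Z\rangle\ge\theta_1\sqrt l/2$, and $\langle\theta,U_i\rangle\ge-\theta_1/4$ for $i\in I$. If $\theta_1\ge1$, the first bit gives $q^w_x(c)\le e^{-\sqrt l/2}$. If $\theta_1<1$, the bits of $I$ give $q^w_x(c)\le(1+e^{-1/4})^{-|I|}$. In both cases, switching off the first block together with any subset of $I$ improves $f_w$. ■

## 6 Conclusions and Future Work

For Gaussian landscapes with a fixed number of objectives, we have obtained bounds for finding the whole Pareto set, including its unsupported solutions. On extensive landscapes, a bound on the expected optimization time of any single-objective metaheuristic carries over to the multiobjective problem, with high probability. The loss is subexponential, and it is polynomial when the original bound is exponential.

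Several questions remain. We have not bounded the time $k_0$ that SA needs to approach equilibrium, which is a single-objective quantity and may be large. The proofs rely on the objectives being centered and Gaussian, and we have not tracked the dependence on $d$. Finally, Theorem 4(b) limits only the sampling and ranking of weighted sums. It leaves open whether the factor $l^{O(\sqrt l)}$ in Corollary 2(a) can be made polynomial or quasi-polynomial, for instance by changing the weight between the stages of a run.

## References

1. R. Beier and B. Vöcking. Typical Properties of Winners and Losers in Discrete Optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.
2. C. Borell. Geometric Bounds on the Ornstein–Uhlenbeck Velocity Process. *Z. Wahrsch. Verw. Gebiete*, 70:1–13, 1985.
3. S. Borst, D. Dadush, and D. Mikulincer. Integrality Gaps for Random Integer Programs via Discrepancy. In *Proceedings of SODA*, 2023. arXiv:2203.11863.
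4. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. I. Charon and O. Hudry. The Noising Method: A New Method for Combinatorial Optimization. *Operations Research Letters*, 14:133–137, 1993.
6. S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-Bound Solves Random Binary IPs in Polytime. In *Proceedings of SODA*, 2021.
7. J. Ding, R. Eldan, and A. Zhai. On Multiple Peaks and Moderate Deviations for the Supremum of a Gaussian Field. *Annals of Probability*, 43(6), 2015. arXiv:1311.5592.
8. A. V. Do, A. Neumann, F. Neumann, and A. M. Sutton. Rigorous Runtime Analysis of MOEA/D for Solving Multi-Objective Minimum Weight Base Problems. arXiv:2306.03409, 2023.
9. M. E. Dyer and A. M. Frieze. Probabilistic Analysis of the Multidimensional Knapsack Problem. *Mathematics of Operations Research*, 14:162–176, 1989.
10. D. Golovin and Q. Zhang. Random Hypervolume Scalarizations for Provable Multi-Objective Black Box Optimization. arXiv:2006.04655, 2020.
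11. A. Kotil, E. Pelofske, S. Riedmüller, D. J. Egger, S. Eidenbenz, T. Koch, and S. Woerner. Quantum Approximate Multi-Objective Optimization. arXiv:2503.22797, 2025.
12. E. L. Lawler. A Procedure for Computing the K Best Solutions to Discrete Optimization Problems and Its Application to the Shortest Path Problem. *Management Science*, 18:401–405, 1972.
13. A. Moitra and R. O'Donnell. Pareto Optimal Solutions for Smoothed Analysts. *SIAM Journal on Computing*, 41(5), 2012. arXiv:1011.2249.
14. J. Neeman. A Multidimensional Version of Noise Stability. *Electronic Communications in Probability*, 19, 2014. arXiv:1307.8082.
15. G. Pisier. Probabilistic Methods in the Geometry of Banach Spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.
16. H. Röglin and S.-H. Teng. Smoothed Analysis of Multiobjective Optimization. In *Proceedings of FOCS*, 2009. See also the survey [17].
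17. H. Röglin. Smoothed Analysis of Pareto Curves in Multiobjective Optimization. arXiv:2010.11064, 2020.
18. P. Serafini. Simulated Annealing for Multiple Objective Optimization Problems. In *Proceedings of the Tenth International Conference on Multiple Criteria Decision Making*, pages 283–292. Springer, 1994.
19. X.-Z. Tao, P. Mosharev, Z. Su, and M.-H. Yung. Multi-Objective Optimization with Quantum-Annealing-Inspired Algorithms. arXiv:2604.26477, 2026.
20. N. Tavassoli Kejani, A. M. Sutton, and F. Neumann. Evolutionary Algorithms and Multi-Objective Minimum Spanning Trees with Limited Distinct Weight Values. arXiv:2606.17731, 2026.
21. E. L. Ulungu, J. Teghem, Ph. Fortemps, and D. Tuyttens. MOSA Method: A Tool for Solving Multiobjective Combinatorial Optimization Problems. *Journal of Multi-Criteria Decision Analysis*, 8(4):221–236, 1999.
22. M. Villalobos-Arias, C. A. Coello Coello, and O. Hernández-Lerma. Asymptotic Convergence of Some Metaheuristics Used for Multiobjective Optimization. In *FOGA 2005*, LNCS 3469, pages 95–111. Springer, 2005.
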